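# HOW SOFT CAN TRIANGULAR POTENTIALS BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Triangular potentials turn pairwise evidence about $n$ time series into a posterior over clusterings by giving weight zero to each violation of transitivity. We ask what happens when this zero is replaced by $\varepsilon>0$, and find a threshold at $n^{-1/6+o(1)}$. Below it, the soft and hard posteriors agree asymptotically in total variation for all data with bounded log-odds. For uninformative data the transition is of first order and occurs at $\varepsilon\sim(4e/(3n\log^2 n))^{1/6}$, where a sample jumps from an exact union of cliques to a graph in which almost every vertex has degree three and lies in no triangle. For weaker penalties we express the free energy in terms of the hard model, and show that a fixed $\varepsilon$ dissolves true clusters below a size of order $\log^2 n$. We also find the logarithmic asymptotics of the number of graphs with at most $T$ induced three-vertex paths, for all $T=o(n^3)$.*

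## KEYWORDS

*Clustering, Graphical Models, Soft Constraints, Phase Transition, Graph Enumeration*

## 1. INTRODUCTION

An investor who spreads capital over groups of similar assets must first find the groups, usually from evidence about one pair of assets at a time. Pacchiano and Williams [1] attach a binary variable to each pair and a *triangular potential* to each triple. The potential is 0 if the triple violates transitivity and 1 otherwise. When the variables are read as the edges of a graph, the posterior is supported on disjoint unions of cliques. They prove that finding its mode is NP-hard.

The zeros are inconvenient. For instance, a sampler which changes one pair at a time can never build a cluster of three. A standard remedy, built into Markov logic [2], is to charge a finite price for each violation, replacing 0 by some $\varepsilon>0$. For fixed $n$ the original model returns as $\varepsilon\to0$, but how small must $\varepsilon$ be in terms of $n$? With $\binom n3$ constraints one might guess $n^{-3}$. Since one wrong pair can violate many constraints, one might instead hope that a small constant suffices.

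Earlier work covers the two ends of the range. Gösgens et al. [3] analyse $\varepsilon=0$ when all pairs have the same probability, and the variational theory of Chatterjee and Diaconis [4] applies when $\log(1/\varepsilon)$ has order $1/n$. Other soft constraints have also been studied. Koponen [5] shows that a degree bound with fixed weight is violated with high probability, and Tousinejad and Koponen [6] treat soft clique constraints using graph limits. Rewards of order $\log n$ for forming triangles appear in [7] and in the simulations of [8].

The closest work is that of van der Hoorn, Lippner and Mossel [9]. They count $d$-regular graphs with many triangles when $\log d=o(\log n)$, and show that these split into near-cliques and an almost triangle-free part. We use their idea of exposing vertices in random order. In our problem the degrees are unconstrained, cliques of every size compete, and the pairs carry different weights.

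We show that the critical scale is $n^{-1/6}$. Taking $\varepsilon\le n^{-1/6}e^{-C\sqrt{\log n}}$ enforces every constraint simultaneously, for all data with bounded log-odds, and this is optimal apart from $C$ (Theorem 1). For uninformative data we find the exact leading constant and the shape of the transition (Theorem 2). Above the threshold, the model behaves as though each series were paid an explicit reward for leaving the clustering (Theorem 3). We know of no earlier result locating this transition.

Section 2 defines the model and Section 3 examines two benchmark families of graphs. Section 4 proves the main results. Section 5 treats time-dependent clusterings and enumeration, and Section 6 lists what remains open.

## 2. PROBLEM SPECIFICATION

Graphs are simple and labelled, logarithms are natural, and $n\ge4$. As in [1], the data enter through probabilities $\hat p_{i,j}$ that $i$ and $j$ belong together. Put $w_{i,j}=\hat p_{i,j}/(1-\hat p_{i,j})$.

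**Definition 1** *Bounded data.*

Throughout, we fix $M\ge2$ and assume $1/M\le w_{i,j}\le M$. The data are otherwise arbitrary, and constants may depend on $M$. The data are *flat* if every $w_{i,j}=1$.

**Definition 2** *Open triples.*

An *open triple* is a set of three vertices spanning exactly two edges. Its *centre* is their common endpoint. Let $t(G)$ count the open triples of $G$, and let $t_v$ count those centred at $v$. We call $G$ a *clustering* if $t(G)=0$, that is, if every component is complete.

We write $d_v$ for the degree of $v$. Its *clustering coefficient* is $\gamma_v=1-t_v/\binom{d_v}2$, with $\gamma_v=0$ if $d_v\le1$.

**Definition 3** *Soft posterior.*

For $0\le\varepsilon\le1$ and a graph $G$ on $[n]$, let

$$W(G)=\prod_{ij\in E(G)}w_{i,j},\qquad P_\varepsilon(G)=\frac{W(G)\,\varepsilon^{t(G)}}{Z_\varepsilon},$$

where $0^0=1$ and $Z_\varepsilon$ is the normalising constant. The numerator is the *weight* of $G$. We write $Z_0(U)$ for the total weight of the clusterings of $U\subseteq[n]$.

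The posterior of [1] is $P_0$. It equals $P_\varepsilon$ conditioned on $t=0$, so

$$\|P_\varepsilon-P_0\|_{TV}=P_\varepsilon(t>0)=1-Z_0/Z_\varepsilon .$$

**Definition 4** *Residue.*

The *residue* $R(G)$ is the set of vertices whose components are not complete.

**Observation 1** *Given $R(G)=R$, the graph on $R^c=[n]\setminus R$ follows the hard posterior on $R^c$. Also $t(G)\ge|R(G)|/3$.*

The first statement holds because weights factor over components. For the second, if $v$ lies in no open triple, its closed neighbourhood $N[v]$ is a clique which no edge leaves.

## 3. TWO BENCHMARKS

### 3.1. Clusterings

We first bound the effect of withdrawing vertices from the hard model.

**Lemma 1** *There is $X=e^{O(\sqrt{\log n})}$ such that, for every $m\ge1$,*

$$\sum_{|R|=m}Z_0(R^c)\le Z_0\,\frac{X^m}{m!}.$$

*Proof.* Let $I$ be the number of singleton clusters under $P_0$, and let $(I)_m$ denote a falling factorial. The left side equals $Z_0\,\mathbb E(I)_m/m!$. Put $k=\lceil\sqrt{\log n}\rceil$ and $\xi=2kM^kn^{1/k}$.

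Take a clustering with an ordered list of $jk$ distinct singletons, and merge these in consecutive groups of $k$. The weight is multiplied by at least $M^{-jk^2}$, and each resulting clustering arises in at most $(n\,k!)^j$ ways. Hence $\mathbb E(I)_{jk}\le\xi^{jk}$.

Now write $m=jk+i$ with $0\le i<k$. Every integer $y\ge0$ satisfies

$$(y)_i\le\xi^i+2^k\xi^{i-k}(y)_k .$$

This is clear if $y\le\xi$. Otherwise $y>2k$, and it follows from $(y)_k\ge(y/2)^k$. Put $y=I-jk$ and multiply by $(I)_{jk}$, which vanishes if $y<0$. Taking expectations gives $\mathbb E(I)_m\le(1+2^k)\xi^m$, so $X=(1+2^k)\xi$ works. ∎

### 3.2. Graphs of small degree

**Lemma 2** *Let $d=o(n)$ be a positive integer. Uniformly for $0\le m\le n$, the number of graphs on $[m]$ with maximum degree at most $d$ is at least*

$$\exp\Big(\tfrac12\,(m-o(n))\,d\log(n/d)\Big).$$

*Proof.* Fix $0<\eta<1$. For $m\le\eta n$ use the empty graph. Otherwise add $q=\lfloor(1-\eta)md/2\rfloor$ edges one at a time, keeping degrees at most $d$. At every step at least $\eta^2n$ vertices have degree below $d$, so for large $n$ there are at least $\eta^4n^2/4$ choices. Dividing by $q!\le(nd)^q$ leaves at least $(\eta^4n/(4d))^q$ graphs. Let $\eta$ tend to zero slowly. ∎

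### 3.3. Overview

For flat data and $\varepsilon=n^{-c}$, the two families compare as follows.

• Clusterings have total weight $n^{(1+o(1))n}$.

• For fixed $d$, graphs of maximum degree at most $d$ have total weight at least $n^{(d/2-c\binom d2-o(1))n}$.

The second family wins if $c<(d-2)/(d(d-1))$. This fraction attains its maximum, $1/6$, at $d=3$ and $d=4$. It remains to show that no other family does better, even by altering only a few vertices.

## 4. SOFT TRIANGULAR POTENTIALS

### 4.1. Degrees in the residue

For $L\ge1$, call $G$ *$L$-stable* if $t(G)-t(G')\le L\,|E(G)\triangle E(G')|$ for every graph $G'$ on the same vertices. The following comparison of neighbourhoods is in the spirit of the cleaning arguments used in correlation clustering [10].

**Lemma 3** *In an $L$-stable graph, every vertex of the residue has degree at most $200L$. Moreover, $P_\varepsilon(G\text{ is }L\text{-stable})\ge\exp(-n^2M\varepsilon^L)$.*

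*Proof.* Let $G$ be $L$-stable. Suppose $v$ has the largest degree $d$ in its component and $d>200L$. Write $\sigma(u,z)=|N[u]\triangle N[z]|$, and let $c(u,z)$ count common neighbours. If $uz$ is an edge, exactly $\sigma(u,z)$ open triples contain it.

Deleting all edges at a vertex $u$ of this component destroys every open triple containing $u$ and creates none. So $u$ lies in at most $Ld$ open triples, and $\sum_{z\sim u}\sigma(u,z)\le2Ld$. Thus at most $d/10$ neighbours $z$ of $u$ have $\sigma(u,z)>20L$.

Let $u$ be a neighbour of $v$. Deleting $uv$ destroys $\sigma(u,v)$ open triples and creates $c(u,v)$, so $\sigma(u,v)\le c(u,v)+L$. Since $\sigma(u,v)+c(u,v)\ge d-1$, we get $c(u,v)>d/5$. Some common neighbour $z$ therefore has both $\sigma(u,z)\le20L$ and $\sigma(v,z)\le20L$. Hence $\sigma(u,v)\le40L$.

If two neighbours $u,u'$ of $v$ were non-adjacent, they would satisfy $c(u,u')\ge d-80L$ and $\sigma(u,u')\le80L$. Adding $uu'$ would reduce $t$ by at least $d-160L>L$, a contradiction. So $N[v]$ is a clique. As $d$ is the largest degree, it is the whole component.

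For the second claim, assign to each graph $G$ a minimiser $G^*$ of $t(G')+L|E(G)\triangle E(G')|$. The triangle inequality shows that $G^*$ is $L$-stable. If the two graphs differ in $j$ pairs, then $t(G)\ge t(G^*)+Lj$, so

$$W(G)\varepsilon^{t(G)}\le(M\varepsilon^L)^j\,W(G^*)\varepsilon^{t(G^*)}.$$

Summing over the set of changed pairs gives a factor of at most $(1+M\varepsilon^L)^{n^2}$. ∎

Given $L$, put $\Delta=200L$ and call a graph *tame* if all degrees in its residue are at most $\Delta$. Let $\mathcal H(R)$ be the set of graphs on $R$ with maximum degree at most $\Delta$ and no complete component. Let $Y(R)$ be their total weight, with $Y(\varnothing)=1$. The total weight $\widetilde Z$ of tame graphs satisfies

$$\widetilde Z=\sum_RZ_0(R^c)\,Y(R),\qquad \widetilde Z\le Z_\varepsilon\le e^{n^2M\varepsilon^L}\widetilde Z. \tag{1}$$

### 4.2. Counting the residue

For a graph $H$ define

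$$f_v=\frac{d_v+t_v}{d_v+1}=(1-\gamma_v)\frac{d_v}2+\gamma_v\frac{d_v}{d_v+1},\qquad F(H)=\sum_vf_v. \tag{2}$$

Informally, $F$ bounds the number of edges which cannot be guessed by closing triangles. The random ordering and linear bound in the next proof come from the regular case in [9, Lemma 2.3]. We add a cut-off $a$ to handle large degrees.

**Lemma 4** *For $x>1$ and $\Delta\ge1$, summing over all graphs $H$ on $[m]$ with maximum degree at most $\Delta$,*

$$\sum_Hx^{-F(H)}\le\exp\Big(\frac{m^2}x+2m\Delta\min\{\Delta,\sqrt{\log x}\}\Big).$$

*Proof.* Fix $0<a\le1$ and give the vertices independent uniform labels $\omega_v\in[0,1]$. Call a pair $uv$ *predicted* if it has a common neighbour $z$ with $\omega_z<\min\{\omega_u,\omega_v,a\}$. Let $\phi(H)$ count the unpredicted edges of $H$, and let $\nu$ count the labels below $a$.

Given the labels, generate a graph by examining pairs in increasing order of their smaller label. When a pair is examined, we already know whether it is predicted. Make it an edge with probability $1/2$ if so, and with probability $1/(1+x)$ if not.

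Each $H$ in our sum has at most $\nu\Delta^2$ predicted pairs. It is therefore generated with probability at least $e^{-m^2/x}\,2^{-\nu\Delta^2}x^{-\phi(H)}$. These probabilities sum to at most 1. Averaging over labels and applying Jensen's inequality gives

$$\sum_Hx^{-\mathbb E\phi(H)}\le\exp(m^2/x+am\Delta^2). \tag{3}$$

An edge $uv$ with $c$ common neighbours is unpredicted with probability

$$\rho(c)=\mathbb E\big(1-\min\{\omega_u,\omega_v,a\}\big)^c\le\frac2{c+2}+(1-a)^{c+2}.$$

Indeed, the least of the $c+2$ labels must either belong to $u$ or $v$, or be at least $a$. The function $\rho$ is convex and $0\le c\le d_v-1$. Checking the two endpoints gives

$$\rho(c)\le1-\frac c{d_v+1}+(1-a)^{d_v+1}.$$

Over the edges at $v$, the values of $c$ sum to $d_v(d_v-1)-2t_v$. The values of $\rho$ therefore sum to at most $2f_v+d_v(1-a)^{d_v+1}\le2f_v+a^{-1}-1$. Hence $\mathbb E\phi(H)\le F(H)+m(a^{-1}-1)$. Insert this in (3) and take $a=\min\{1,\sqrt{\log x}/\Delta\}$. ∎

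**Observation 2** *Every vertex satisfies*

$$s_v:=1+\frac{t_v}6-f_v=\frac{6+(d_v-5)t_v}{6(d_v+1)}\ge0 .$$

*Equality holds exactly when $(d_v,t_v)$ is $(3,3)$ or $(4,6)$. Otherwise $s_v\ge1/(6d_v+6)$.*

This follows from $t_v\le\binom{d_v}2$, since $(5-d)\binom d2$ equals $0,0,3,6,6$ for $d=0,\dots,4$.

Call $v$ *cubic* if $(d_v,t_v)=(3,3)$, meaning that it has degree three and lies in no triangle. Put $A=(3/e)^{3/2}/6$.

**Lemma 5** *Fix $\Delta$, and let $\eta\to0$ as $m\to\infty$. The sum of $m^{-F(H)}$ over graphs on $[m]$ with maximum degree at most $\Delta$ and at most $\eta m$ non-cubic vertices is at most $A^me^{o(m)}$.*

*Proof.* Let $Q$ be the set of non-cubic vertices. Let $H_1=H[Q]$, and let $H_2$ consist of the other $q$ edges. By (2),

$$F(H)=|E(H)|-\sum_v\frac{\#\{\text{triangles containing }v\}}{d_v+1}.$$

All triangles lie in $H_1$, where degrees are no larger than in $H$. So $F(H)\ge q+F(H_1)$.

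There are $e^{o(m)}$ choices for $Q$ and the degree sequence of $H_2$, and always $q=3m/2+o(m)$. Given these, pairing half-edges bounds the number of graphs $H_2$ by

$$(2q-1)!!\,/\,6^{m-|Q|}=m^qA^me^{o(m)}.$$

Finally, Lemma 4 on $Q$ with $x=m$ gives $\sum m^{-F(H_1)}\le e^{O(|Q|)}=e^{o(m)}$. ∎

### 4.3. Results and Limitations

#### 4.3.1. Strong penalties

**Theorem 1** *There is $C=C(M)$ such that, for all bounded data,*

$$\varepsilon\le n^{-1/6}e^{-C\sqrt{\log n}}\quad\Longrightarrow\quad\|P_\varepsilon-P_0\|_{TV}\le\varepsilon\,e^{C\sqrt{\log n}}\le n^{-1/6}.$$

*Proof.* Take $L=18$, so that $\Delta$ is constant. Since $\varepsilon\le n^{-1/6}$, a sample fails to be tame with probability at most $n^2M\varepsilon^{18}\le M\varepsilon$.

Let $H\in\mathcal H(R)$ with $|R|=m\ge3$, and put $\theta=\varepsilon m^{1/6}\le1$. The definition of $s_v$ gives

$$\varepsilon^{t(H)}=m^{m-F(H)}\prod_{v\in R}\theta^{t_v}m^{-s_v}. \tag{4}$$

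By Observations 1 and 2, the product is at most $\theta^{m/3}$. Also $W(H)\le M^{m\Delta}$. Lemma 4 with $x=m$ now gives a constant $C_1$ with

$$Y(R)\le(C_1m\,\theta^{1/3})^m. \tag{5}$$

Put $K=(eC_1X)^3=e^{O(\sqrt{\log n})}$. By (1), Lemma 1 and $m^m\le e^mm!$,

$$\frac{\widetilde Z-Z_0}{Z_0}\le\sum_{m=3}^n(K\varepsilon m^{1/6})^{m/3}.$$

For $C$ large enough, $K\varepsilon n^{1/6}\le1/8$. The sum is then at most $K\varepsilon\sum_{m\ge3}m^{1/6}2^{3-m}=O(K\varepsilon)$. Thus $P_\varepsilon(t>0)\le M\varepsilon+O(K\varepsilon)$, which proves the claim after enlarging $C$. ∎

The order $\sqrt{\log n}$ in the hypothesis cannot be reduced. If every $w_{i,j}=1/2$, the exponential generating function for clusterings gives, for any $z>0$,

$$Z_0\le n!\,z^{-n}\exp\sum_{k\ge1}2^{-\binom k2}\frac{z^k}{k!}.$$

Take $z=e^{\sqrt{\log n}}$. Then $\max_k2^{-\binom k2}z^k=n^{1/(2\log2)+o(1)}=o(n)$, so $Z_0\le(n/z)^n$ for large $n$. The 3-regular graphs, counted in (7) below, give $Z_\varepsilon\ge(\Omega(1)\,n^{3/2}\varepsilon^3)^n$. Hence $\|P_\varepsilon-P_0\|_{TV}\to1$ already at $\varepsilon=n^{-1/6}e^{-\sqrt{\log n}/4}$.

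#### 4.3.2. The transition

For flat data, $Z_0$ is the Bell number $B_n$. We use the classical estimate [11]

$$\log B_k=k\,(\log k-\log\log k-1+o(1)). \tag{6}$$

We also use the result of [12] that the number of 3-regular graphs on an even number $m$ of vertices is

$$(1+o(1))\,e^{-2}\,(3m-1)!!\,/\,6^m=(Am^{3/2})^me^{O(1)}. \tag{7}$$

The probability $P_\varepsilon(t=0)=B_n/Z_\varepsilon$ is continuous and strictly decreasing in $\varepsilon$. Let $\varepsilon_*$ be the value at which it equals $1/2$.

**Theorem 2** *For flat data, put $\varepsilon_c=\big(4e/(3n\log^2n)\big)^{1/6}$.*

1. *We have $\varepsilon_*\sim\varepsilon_c$.*
2. *If $\varepsilon=\Theta(\varepsilon_c)$, then with high probability either $G$ is a clustering or all but $o(n)$ of its vertices are cubic.*
3. *If $\varepsilon=\varepsilon_*e^{y/n}$ with $y$ fixed, then $P_\varepsilon(t=0)\to1/(1+e^{3y})$.*

*Proof.* Let $\mu=(\varepsilon/\varepsilon_c)^3=\Theta(1)$ and $r=\log n$. Take $L=18$, so that $G$ is tame with high probability. Below, $C$ denotes a constant which may change from line to line.

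Put $b_k=B_k/k!$. By (6), $b_k=r^{-k}e^{o(n)}$ uniformly for $0\le k\le n$. The $B_k$ are the moments of a Poisson variable with mean 1, so $B_{k-1}\le B_k^{(k-1)/k}$. Hence $b_{k-1}/b_k\le kB_k^{-1/k}\le Cr$ for $1\le k\le n$.

Relative to $B_n$, the tame graphs with residue of size $m$ have weight

$$S_m=\frac{b_{n-m}}{b_n}\cdot\frac{Y([m])}{m!}\le(Cr/m)^m\,Y([m]).$$

Since $eA=\sqrt{3/(4e)}$, the parameter in (4) satisfies $\theta^3=\mu\sqrt{m/n}\,/(eAr)$. We consider three ranges of $m$, using a small constant $\alpha>0$.

*Range $3\le m\le\sqrt n$.* Here $\theta\le n^{-1/12}$, so (5) gives $S_m\le(Crn^{-1/36})^m$. These terms sum to $o(1)$.

*Range $\sqrt n<m\le\alpha n$.* A cubic vertex contributes $\theta^3$ to the product in (4). By Observation 2, any other vertex contributes at most

$$\max\{\theta^6,\,m^{-1/(6\Delta+6)}\}=O(r^{-2}). \tag{8}$$

For large $n$, Lemma 4 therefore gives $S_m\le(C\sqrt\alpha)^m$, with $C$ independent of $\alpha$. Fix $\alpha$ so that this is at most $2^{-m}$.

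*Range $m>\alpha n$.* Bound (8) still holds, and now $\theta^3=\Theta(1/r)$. Put $\eta=(\log r)^{-1/2}$. By Lemma 4, residues with more than $\eta m$ non-cubic vertices contribute at most $C^mr^{-\eta m}\le2^{-m}$ to $S_m$. For the others, bound every factor in the product in (4) by $\theta^3$ and apply Lemma 5. Their contribution is at most

$$(erA\theta^3)^me^{o(n)}=\big(\mu\sqrt{m/n}\big)^me^{o(n)}. \tag{9}$$

In the other direction, apply (7) with $m=n$ or $m=n-1$. This gives

$$Z_\varepsilon/B_n\ge\max\{1,\ \mu^ne^{-o(n)}\}. \tag{10}$$

If $\mu<1$ is fixed, the three ranges give $\sum_{m\ge3}S_m=o(1)$, so $P_\varepsilon(t=0)\to1$. If $\mu>1$ is fixed, (10) gives $P_\varepsilon(t=0)\to0$. This proves statement 1.

For fixed $\zeta>0$ and $\alpha n<m\le(1-\zeta)n$, bound (9) is at most $\max\{1,\mu^n\}(1-\zeta)^{\alpha n/2}e^{o(n)}$. This is exponentially smaller than (10). So with high probability the residue is either empty, or has $n-o(n)$ vertices of which $o(n)$ are non-cubic. This proves statement 2.

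In the second alternative, tameness gives $t=3n+o(n)$. Choose one family $\mathcal N$ of graphs with $t=3n+o(n)$ which covers this alternative at both $\varepsilon_*$ and $\varepsilon_*e^{y/n}$. Since $Z_{\varepsilon_*}=2B_n$, the weight of $\mathcal N$ at $\varepsilon_*$ is $(1+o(1))B_n$. Changing the parameter multiplies this by $e^{3y+o(1)}$, which proves statement 3. ∎

#### 4.3.3. Weak penalties

We return to arbitrary bounded data. Fix $0<\delta<1/6$, put $\beta=\log(1/\varepsilon)$, and assume

$$\beta n\to\infty,\qquad\beta\le(1/6-\delta)\log n. \tag{11}$$

Define

$$\ell=\log(\beta n),\qquad\lambda(d)=\frac{\ell d}2-\beta\binom d2,\qquad D=\Big\lceil\frac\ell{2\beta}\Big\rceil,\qquad\Lambda=\lambda(D).$$

Since $\lambda(d+1)-\lambda(d)=\ell/2-\beta d$, the number $\Lambda$ is the maximum of $\lambda$ over the integers.

For large $n$ we have $\beta\le(1/6-\delta)\ell$, because $\ell\to\infty$ and $\ell\ge\log n$ whenever $\beta\ge1$. It follows that

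$$\Lambda=\Theta(D\ell)=\Theta(\ell^2/\beta),\qquad\log(n/D)\sim\ell,\qquad\Lambda\ge(1+3\delta)\max\{\ell,\log n\}. \tag{12}$$

The last bound uses $\Lambda\ge\lambda(3)$ and, when $\beta<1$, the fact that $\ell^2/\beta\gg\log n$. If $\beta=o(\ell)$, then $\Lambda\sim\ell^2/(8\beta)$.

The next theorem identifies $\Lambda$ as the reward for leaving the clustering. Put

$$\Gamma(R)=\log Z_0(R^c)+\Lambda|R|,\qquad\Gamma^*=\max_R\Gamma(R).$$

**Theorem 3** *Under (11), $\log Z_\varepsilon=\Gamma^*+o(n\Lambda)$. If also $\beta\ge n^{\delta-1}$, then with high probability:*

1. *$\Gamma(R(G))=\Gamma^*-o(n\Lambda)$.*
2. *Every degree in the residue is $O(D)$.*
3. *All but $o(n)$ vertices of the residue have $\gamma_v=o(1)$ and $\lambda(d_v)=(1-o(1))\Lambda$.*

*Proof.* For the lower bound, take $R$ maximising $\Gamma$. Combine any clustering of $R^c$ with any graph $H$ on $R$ of maximum degree at most $D$. Then $W(H)\ge M^{-nD}$ and $t(H)\le|R|\binom D2$. Lemma 2 and (12) give $\log Z_\varepsilon\ge\Gamma^*-o(n\Lambda)$.

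For the upper bound take $L=3\ell/(\delta\beta)$, so that $\Delta=O(D)$. The exponent in (1) is

$$n^2M(\beta n)^{-3/\delta}\le Mn/\beta=o(n\Lambda).$$

If $\beta\ge n^{\delta-1}$, it is at most $M/n$, which proves statement 2.

Put $g_v=\Lambda-\ell f_v+\beta t_v$. By (2),

$$g_v\ge(1-\gamma_v)\big(\Lambda-\lambda(d_v)\big)+\gamma_v(\Lambda-\ell)\ge0. \tag{13}$$

Define the non-negative quantity

$$g(G)=\Gamma^*-\Gamma(R(G))+\sum_{v\in R(G)}g_v .$$

For $H\in\mathcal H(R)$ we have $\varepsilon^{t(H)}=(\beta n)^{-F(H)}\exp(\Lambda|R|-\sum_{v\in R}g_v)$. Lemma 4 with $x=\beta n$ therefore gives

$$\begin{aligned}
\sum_{G\text{ tame}}W(G)\,\varepsilon^{t(G)}e^{g(G)}&=e^{\Gamma^*}\sum_R\sum_{H\in\mathcal H(R)}W(H)(\beta n)^{-F(H)}\\
&\le e^{\Gamma^*}\,2^nM^{n\Delta}\exp\big(n/\beta+2n\Delta\sqrt\ell\big)=e^{\Gamma^*+o(n\Lambda)}.
\end{aligned}$$

Together with (1), this proves the upper bound.

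When $\beta\ge n^{\delta-1}$, the same display and Markov's inequality give $g(G)=o(n\Lambda)$ with high probability. This proves statement 1 and shows that $g_v=o(\Lambda)$ for all but $o(n)$ vertices of the residue. Since $\Lambda-\ell=\Theta(\Lambda)$, statement 3 follows from (13). ∎

**Corollary 1** *Suppose every $\hat p_{i,j}\le1/2$. Under (11), $\log Z_\varepsilon\sim n\Lambda$. Moreover, with high probability:*

1. *If $\varepsilon=n^{-c}$, where $c$ is fixed and $\frac1{2d}<c<\frac1{2d-2}$ for an integer $d\ge4$, all but $o(n)$ vertices have degree $d$ and lie in no triangle.*
2. *If $\varepsilon\in(0,1)$ is fixed, all but $o(n)$ vertices have degree $(1+o(1))\log n/(2\beta)$ and clustering coefficient $o(1)$.*

*Proof.* Here $Z_0(R^c)\le n^{|R^c|}$. By (12), $\Gamma^*=n\Lambda$ and $\Gamma^*-\Gamma(R)=\Omega(\Lambda|R^c|)$. In both cases Theorem 3 therefore gives $|R(G)|=n-o(n)$. The degrees follow from statement 3 of that theorem and the formula for the increments of $\lambda$. ∎

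#### 4.3.4. A resolution limit

A fixed penalty can fail even on noiseless data. Let $G_0$ be a clustering whose clusters all have size $k$, where $k/\log n\to\infty$. Fix $J>0$, and put $w_{i,j}=e^J$ on the edges of $G_0$ and $w_{i,j}=e^{-J}$ elsewhere. Then $G_0$ is the mode of $P_\varepsilon$ for every $\varepsilon$, and it has $n(k-1)/2$ edges.

**Corollary 2** *Fix $\varepsilon\in(0,1)$ and $\zeta>0$, and put $k_*=\log^2n/(4J\beta)$. With high probability:*

1. *A sample from $P_0$ differs from $G_0$ in $o(nk)$ pairs.*
2. *If $k\ge(1+\zeta)k_*$, the same holds for $P_\varepsilon$.*
3. *If $k\le(1-\zeta)k_*$, a sample from $P_\varepsilon$ contains only $o(nk)$ edges of $G_0$.*

*Proof.* A clustering of $U$ which differs from $G_0[U]$ in $j$ pairs has weight $e^{-Jj}W(G_0[U])$, and there are at most $n^n$ clusterings. Under the hard posterior on any $U$, we therefore have $j\le2n\log n/J=o(nk)$ with probability at least $1-n^{-n}$. This proves statement 1. The same count gives

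$$\Gamma(R)\le\tfrac12J(k-1)|R^c|+\Lambda|R|+n\log n,\qquad\Gamma^*\ge n\max\{\tfrac12J(k-1),\Lambda\}.$$

Now $\Lambda\sim Jk_*/2\gg\log n$. Theorem 3 gives $|R(G)|=o(n)$ in case 2 and $|R(G)|=n-o(n)$ in case 3. The residue spans $O(n\log n)=o(nk)$ edges, and any $o(n)$ vertices meet only $o(nk)$ edges of $G_0$. This proves statement 3. Statement 2 follows on applying Observation 1 outside the residue. ∎

## 5. EXTENSIONS

### 5.1. HMM

Since Theorem 1 is uniform in the data, it extends to clusterings which evolve. Fix $0<\kappa\le1$, and give a sequence of graphs $G^1,\dots,G^m$ the weight

$$\prod_{k=1}^mW_k(G^k)\,\varepsilon^{t(G^k)}\ \prod_{k=1}^{m-1}\kappa^{|E(G^k)\triangle E(G^{k+1})|},$$

where each $W_k$ comes from bounded data. Conditional on the other times, $G^k$ follows a soft posterior with $M$ replaced by $M/\kappa^2$. Suppose $\varepsilon$ satisfies Theorem 1 for this larger bound. A union bound then shows that the law of the whole trajectory is within $m\varepsilon e^{C\sqrt{\log n}}$ of its hard counterpart in total variation.

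### 5.2. Counting nearly transitive graphs

Let $\mathcal G(n,T)$ be the set of graphs on $[n]$ with at most $T$ open triples. Let $h$ be the piecewise linear function through $(0,1)$ and the points $\big(\binom d2,\frac d2\big)$ for $d\ge3$. In particular, $h(\tau)=1+\tau/6$ on $[0,6]$.

**Theorem 4** *For fixed $\tau\ge0$,*

$$\log|\mathcal G(n,\tau n)|\sim h(\tau)\,n\log n .$$

*If $d\to\infty$ and $d=o(n)$, then*

$$\log|\mathcal G(n,nd^2/2)|\sim\tfrac12\,nd\log(n/d).$$

*Proof.* For flat data and every $\beta>0$, we have $\log|\mathcal G(n,T)|\le\log Z_\varepsilon+\beta T$. The upper bounds follow from three choices of $\beta$.

• For $\tau\le6$, take $\beta=\frac16\log n+C\sqrt{\log n}$. Theorem 1 and (6) give $\log Z_\varepsilon\sim n\log n$.

• For $\binom d2\le\tau\le\binom{d+1}2$ with $d\ge4$, take $\beta=\log n/(2d)$. Then $\Lambda+\beta\tau\sim h(\tau)\log n$, and Corollary 1 applies.

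• For the second statement, take $\beta=\log(n/d)/(2d)$. Then $\ell\sim\log(n/d)$, and both $n\Lambda$ and $\beta T$ are asymptotic to $nd\ell/4$. Corollary 1 applies again.

The second lower bound is Lemma 2 with degree $\lfloor d\rfloor$. For the first, write $\tau$ as a convex combination of two consecutive numbers among $0,3,6,10,\dots$. Split $[n]$ in these proportions, rounding in favour of the smaller number. On a part corresponding to $\binom d2$, place any graph of maximum degree at most $d$. On a part corresponding to 0, place any clustering. Lemma 2 and (6) give the required count. ∎

## 6. CONCLUSIONS

The zeros in the triangular potentials can be replaced by a penalty of $(\frac16+o(1))\log n$ per violation without asymptotically changing the posterior, and no smaller constant works for all bounded data. With a weaker penalty, the number of sparse, almost triangle-free graphs can outweigh the cost of their violations.

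The results concern samples and normalising constants rather than the mode, and we have not optimised constants for small $n$. Some condition on the data is necessary. If $\hat p_{i,j}=1/2$ on $\lfloor n/3\rfloor$ disjoint two-edge paths and $\hat p_{i,j}=0$ elsewhere, then $P_\varepsilon(t=0)=(1+\varepsilon/3)^{-\lfloor n/3\rfloor}$, so one needs $\varepsilon=o(1/n)$.

It remains open to find the threshold when the odds vary polynomially in $n$. It would also be interesting to describe the transition for unequal weights, where different groups of series may leave the clustering at different values of $\varepsilon$.

## REFERENCES

[1] A. Pacchiano and O. J. Williams, "Real time clustering of time series using triangular potentials", arXiv preprint, 2015.

[2] M. Richardson and P. Domingos, "Markov logic networks", *Machine Learning* 62, 2006.

[3] M. Gösgens, L. Lüchtrath, E. Magnanini, M. Noy and É. de Panafieu, "The Erdős–Rényi random graph conditioned on every component being a clique", arXiv:2405.13454.

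[4] S. Chatterjee and P. Diaconis, "Estimating and understanding exponential random graph models", *Annals of Statistics* 41, 2013.

[5] V. Koponen, "Domain size asymptotics for Markov logic networks", arXiv:2509.04192.

[6] Y. Tousinejad and V. Koponen, "Exponential random graph models with soft clique constraints", arXiv:2608.30869.

[7] S. Chakraborty, R. van der Hofstad and F. den Hollander, "Sparse random graphs with many triangles", arXiv:2112.06526.

[8] P. Akara-pipattana, S. Nechaev and B. Srinivasan, "Motif enrichment as a driver of scale-free behavior in rewired random regular graphs", arXiv:2604.23152.

[9] P. van der Hoorn, G. Lippner and E. Mossel, "The extreme upper tail for triangles in random regular graphs", arXiv:1904.02212, version of August 2019.

[10] N. Bansal, A. Blum and S. Chawla, "Correlation clustering", *Machine Learning* 56, 2004.

[11] N. G. de Bruijn, *Asymptotic Methods in Analysis*, North-Holland, 1958.

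[12] E. A. Bender and E. R. Canfield, "The asymptotic number of labeled graphs with given degree sequences", *Journal of Combinatorial Theory, Series A* 24, 1978.
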